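\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Direct and Inverse Approximation Theorems for\\ Deep ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1<p<\infty$. We ask which functions on the unit cube can be approximated in $L_p$ at a given rate by deep ReLU networks with $n$ unrestricted real parameters. Sharp rates have so far been obtained one smoothness class at a time, and without inverse theorems. We show that the rate is governed by \emph{forest approximation}, which keeps the wavelet coefficients on at most $n$ freely placed subtrees of the dyadic tree, with at most $n^2$ nodes in total. For every function, networks of fixed width attain each algebraic rate that forests attain. Conversely, for almost every function with prescribed wavelet coefficient sizes, networks do no better than forests. Neither statement loses a logarithmic factor. This determines the order of network approximation on every ball of Besov or Triebel--Lizorkin type, with arbitrary weights and whether or not it is compact. It also shows that $n$ parameters are worth $n^2$ bits of metric entropy on every class which has the symmetries of the dyadic tree and is bounded in some $L_{p_1}$ with $p_1>p$.
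\end{abstract}

\section{Introduction}

The approximation theory of a classical method, such as splines or wavelets, has two halves. A direct theorem shows that functions with a certain structure can be approximated at a certain rate, and an inverse theorem shows that the rate forces this structure \cite{devore}. For deep neural networks only the first half is well developed. The worst case error is known on a growing list of smoothness classes, but the functions which deep networks approximate at a given rate have not been described. Finding such a description is one of the basic goals of the subject \cite{dhp,gknv}. In this work we give one for deep ReLU networks. It is valid for almost every function, in a sense made precise below, and for the unit balls of the usual isotropic smoothness spaces.

Throughout, $\Omega=[0,1)^d$, $1<p<\infty$, and $\|\cdot\|_p$ is the norm of $L_p(\Omega)$. Let $\sigma(t)=\max\{t,0\}$, applied to vectors entrywise. As in \cite{siegel}, $\Upsilon^{W,L}$ is the set of functions
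\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0:\R^d\to\R,
\]
where the $A_i$ are affine and each of the $L$ hidden layers has dimension $W$. The weights and biases are arbitrary real numbers. Let $\Upsilon_n$ consist of the zero function and of all networks, of any width and depth, with at most $n$ parameters. We are interested in the errors
\[
E_n(f)=\inf_{g\in\Upsilon_n}\|f-g\|_p,\qquad E_n(K)=\sup_{f\in K}E_n(f).
\]

Using the bit extraction technique of \cite{bmm}, Yarotsky \cite{yarotsky} showed that on H\"older balls these errors decay with twice the classical exponent; see \cite{yz,lsyz} for higher smoothness. Our starting point is the work of Siegel \cite{siegel}, who proved that
\begin{equation}\label{eq:siegel}
E_n(K)\asymp n^{-2s/d}
\end{equation}
for the unit balls of the Sobolev and Besov spaces $W^s(L_q)$ and $B^s_r(L_q)$ when $1/q-1/p<s/d$. His construction treats one scale at a time. It rests on the fact that a sparse integer vector which takes $n^2$ bits to describe can be stored in $O(n)$ parameters. Later work has treated the joint dependence on width and depth \cite{yang,nagler}, and anisotropic and mixed smoothness \cite{yangfan}. All of these are statements about the worst function in a particular ball.

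We now describe the method with which networks will be compared. Let $\cD$ be the set of half-open dyadic subcubes of $\Omega$. A cube $Q$ of side length $2^{-j}$ has level $\ell(Q)=j$, and has $2^d$ children indexed by $e\in\{0,1\}^d$. Fix a compactly supported orthonormal Daubechies wavelet of class $C^1$ \cite{daubechies}. Taking tensor products and periodizing gives an orthonormal basis $\{\psi^i_Q\}$ of $L_2(\Omega)$ with $2^d-1$ elements for each $Q\in\cD$, together with the constant function, which we attach to $Q=\Omega$. For $\Lambda\subset\cD$ we write
\[
c_Q(f)=|Q|^{1/p-1/2}\big(\langle f,\psi^i_Q\rangle\big)_i,\qquad
f_\Lambda=\sum_{Q\in\Lambda}\sum_i\langle f,\psi^i_Q\rangle\psi^i_Q,
\]
and $|c_Q(f)|$ is the Euclidean norm of the vector $c_Q(f)$.

A \emph{root} of $\Lambda$ is an element of $\Lambda$ which has no parent in $\Lambda$. A \emph{tree} is a set with no root other than $\Omega$. Let $\cF_n$ be the collection of all $\Lambda\subset\cD$ with at most $n$ roots and at most $n^2$ elements. The errors of tree approximation \cite{cddd} and of \emph{forest approximation} are
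\[
t_m(f)=\inf_{\Lambda\text{ a tree},\ \#\Lambda\le m}\|f-f_\Lambda\|_p,\qquad
F_n(f)=\inf_{\Lambda\in\cF_n}\|f-f_\Lambda\|_p,
\]
and $t_m(K)$, $F_n(K)$ are their suprema over $K$. Note that $F_0(f)=\|f\|_p$ and $F_n(f)\le t_{n^2}(f)$. Our first result is the direct theorem.

\begin{theorem}\label{thm:direct}
There is a width $W$, depending only on $d$ and the wavelet, such that for all $\beta>0$, $f\in L_p(\Omega)$ and $L\ge1$,
\[
\inf_{g\in\Upsilon^{W,L}}\|f-g\|_p\le C\max_{0\le k\le L}\Big(\frac{k+1}{L}\Big)^\beta F_k(f),
\]
where $C$ is independent of $f$ and $L$.
\end{theorem}

A converse cannot be expected for every function. Some nowhere differentiable self-similar functions are approximated by networks at an exponential rate \cite{ddfhp}, and inverse estimates in terms of Besov smoothness degenerate as the depth grows \cite{gknv}. We will show that such examples are exceptional.

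An \emph{automorphism} is a bijection $\pi$ of $\cD$ which preserves levels and inclusions. It is specified by one permutation $\pi_Q$ of $\{0,1\}^d$ for each cube, the child $e$ of $Q$ being sent to the child $\pi_Q(e)$ of $\pi Q$. A \emph{symmetry} $\omega=(\xi,\pi)$ consists of signs $\xi_Q=\pm1$ and an automorphism. It acts on functions by
\[
c_{\pi Q}(f^\omega)=\xi_Q\,c_Q(f).
\]
A random symmetry is one for which all $\xi_Q$ and $\pi_Q$ are independent and uniform. We call a class $K$ \emph{symmetric} if $f^\omega\in K$ for all $f\in K$ and all $\omega$. Symmetries preserve the wavelet norms of the Lebesgue, Besov and Triebel--Lizorkin spaces \cite{meyer,triebel}, and of their Lorentz, Orlicz and Morrey variants. Thus none of these measures of smoothness distinguishes $f^\omega$ from $f$.

We also need a way to compare errors. A \emph{rate} is a positive non-increasing sequence $\varphi$ with $\varphi(n)\le C\varphi(2n)$, for instance one of order $n^{-\alpha}(\log n)^\gamma$ with $\alpha>0$. Two sequences \emph{have the same order} if, for every rate $\varphi$, one is $O(\varphi)$ exactly when the other is, and one is $\asymp\varphi$ exactly when the other is. The inverse theorem is the following.

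\begin{theorem}\label{thm:inverse}
Let $p<p_1<\infty$, $f\in L_{p_1}(\Omega)$, $h\in L_p(\Omega)$ and $n\ge1$. With probability at least $1-2^{-n^2}$, a random symmetry $\omega$ satisfies
\[
t_{Cn^2}(f)\le C\big(E_n(h+f^\omega)+2^{-n}\|f\|_{p_1}\big),
\]
where $C$ is independent of $f$, $h$ and $n$. For almost every $\omega$, the sequences $E_n(f^\omega)$ and $t_{n^2}(f)$ have the same order.
\end{theorem}

No smoothness is assumed here. In particular, for every $\alpha>0$, the largest symmetric subset of the network approximation class $\{f\in L_{p_1}:E_n(f)=O(n^{-2\alpha})\}$ is exactly the tree approximation class $\{f\in L_{p_1}:t_m(f)=O(m^{-\alpha})\}$. The freedom in $h$ shows that any faster rate for an exceptional function $f$ is almost surely destroyed by the perturbation $f+\delta f^\omega$, however small $\delta>0$ is.

Without the additional integrability, a function can concentrate at arbitrarily fine scales, and a single tree no longer describes what networks can do. The next two theorems include this case. A \emph{shuffle} is a level-preserving permutation of $\cD$ which moves finitely many cubes. It acts on functions by permuting their coefficients.

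\begin{theorem}\label{thm:random}
Let $f$ be a random element of $L_p(\Omega)$ whose law is invariant under symmetries. Suppose that $f\in L_{p_1}(\Omega)$ almost surely for some $p_1>p$, or that the law is also invariant under shuffles. Then almost surely $E_n(f)$ and $F_n(f)$ have the same order.
\end{theorem}

This applies to every random wavelet series \cite{aj} in $L_p$ whose coefficients are independent, symmetric, and identically distributed within each level.

\begin{theorem}\label{thm:classes}
Let $K$ be a bounded symmetric subset of $L_p(\Omega)$ with at least one of the following properties.
\begin{enumerate}
\item[(a)] $K$ is bounded in $L_{p_1}(\Omega)$ for some $p_1>p$.
\item[(b)] $K$ is of Besov type, meaning that it is invariant under shuffles.
\item[(c)] $K$ is of Triebel--Lizorkin type, meaning that $K=\{f:\|Gf\|_X\le1\}$, where
\[
Gf=\Big(\sum_{Q\in\cD}\big(w_{\ell(Q)}|c_Q(f)|\big)^r\chi_Q\Big)^{1/r}
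\]
for some weights $w_j>0$, some $0<r\le\infty$, and some rearrangement invariant Banach function space $X$.
\end{enumerate}
Then $F_{Cn}(K)\le C(E_n(K)+2^{-n})$ with $C$ independent of $n$, and $E_n(K)$ and $F_n(K)$ have the same order.
\end{theorem}

Let $\epsilon_m(K)$ be the entropy numbers of $K$, that is, the infimum of the radii for which $2^m$ balls in $L_p$ cover $K$.

\begin{corollary}\label{cor:entropy}
If $K$ is symmetric and bounded in $L_{p_1}(\Omega)$ for some $p_1>p$, then $E_n(K)$, $t_{n^2}(K)$ and $\epsilon_{n^2}(K)$ have the same order.
\end{corollary}

Every sharp entropy estimate for such a class therefore gives a sharp rate for networks, including its logarithmic factors. With a sufficiently smooth wavelet, the Birman--Solomyak estimate $\epsilon_m\asymp m^{-s/d}$ \cite{bs} gives \eqref{eq:siegel} for periodic Besov balls. The integrability assumption cannot be dropped. In Section \ref{sec:classes} we give compact symmetric classes on which networks beat $\epsilon_{n^2}(K)$ by a power of $n$.

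The main difficulty in Theorem \ref{thm:direct} is that a forest may occupy $n^2$ different levels, while the network has only $O(n)$ layers. The scales can thus not be treated separately as in \cite{siegel}. We cut the forest into small connected pieces, an idea from succinct data structures \cite{grr}, and let the network traverse only the piece which is relevant to its input. The quantization of coefficients follows \cite{cddd}. The final evaluation uses the cascade algorithm, which was implemented by networks in \cite{refinable}.

The difficulty in the lower bounds is that they must be sharp for each individual $f$, although the set of networks of norm at most one is not even precompact in $L_p$. Earlier lower bounds for unrestricted weights \cite{mr,achour,siegel} concern the worst case over a class. Those in \cite{achour} apply to general classes but lose logarithmic factors. We show instead that networks have small entropy when tested against exponentially many functionals. We then randomize only the last $n$ generations of each branch of the tree, so that this many functionals suffice.

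Several other results are close to ours. Donoho \cite{donoho} showed that, for classes with an unconditional basis, the exponents of coding and of $m$-term approximation agree; see also \cite{kp}. Cohen, Dahmen, Daubechies and DeVore \cite{cddd} bounded entropy numbers by means of tree approximation, and Corollary \ref{cor:entropy} contains a converse to this. Grohs, Klotz and Voigtlaender \cite{gkv} constructed measures on Besov balls under which quantized networks almost never beat the entropy exponent. Siegel \cite{siegel2} showed that bit extraction fails on data with exponentially small separation, and deduced a lower bound at the Sobolev embedding endpoint. The same effect is what limits the number of roots in a forest to $n$.

Our results have two limitations. They exclude $p=1$ and $p=\infty$, where wavelets are not unconditional. Moreover, for a symmetric class with none of the properties (a)--(c) we obtain only the lower bound \eqref{eq:main}, which we do not claim to match Theorem \ref{thm:direct}.

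Section \ref{sec:basic} collects some elementary tools. Section \ref{sec:direct} contains the network construction and the proof of Theorem \ref{thm:direct}. The lower bounds and Theorem \ref{thm:inverse} are proved in Section \ref{sec:lower}, and the remaining results in Section \ref{sec:classes}. The constants $C,c>0$ may vary between occurrences. They depend on $p$, $d$, the wavelet, and on exponents such as $\beta$ and $p_1$ when these appear. Constants in subscripts are integers, logarithms are to base $2$, and $p'=p/(p-1)$.

\section{Basic Constructions and Estimates}\label{sec:basic}

The three lemmas in this section are elementary, and their proofs are given in Appendix \ref{app}. We will freely compose and add networks. In particular, a sum of networks from $\Upsilon^{W,L_i}$ lies in $\Upsilon^{W+2d+2,\sum_i L_i}$ \cite[Proposition 1]{siegel}.

It is convenient to describe networks by \emph{programs}. A program has $r$ real registers. The first $d$ initially contain $x\in\Omega$, and the others contain zero. It executes a fixed list of instructions of the following form: if the registers satisfy a given system of at most $2d+2$ affine inequalities, strict or not, then apply a given affine map to them. The output is a linear function of the final registers.

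\begin{lemma}\label{lem:program}
Let $P:\Omega\to\R$ be computed by a program with $r$ registers and $N\ge1$ instructions. Then $P$ lies in the $L_p$-closure of $\Upsilon^{W,CN}$, where $W$ depends only on $r$ and $d$.
\end{lemma}

We use the square function characterization of $L_p$ \cite{meyer,triebel}. For every $1<p<\infty$, the wavelets form an unconditional basis of $L_p(\Omega)$, and
\begin{equation}\label{eq:square}
\|f\|_p\asymp\|f\|_*:=\Big\|\Big(\sum_{Q\in\cD}|c_Q(f)|^2|Q|^{-2/p}\chi_Q\Big)^{1/2}\Big\|_p.
\end{equation}
The following consequences are standard; part (ii) is due to Temlyakov \cite{temlyakov}. We use \eqref{eq:square} and part (i) without further mention.

\begin{lemma}\label{lem:wavelet}
Let $f\in L_p(\Omega)$.
\begin{enumerate}
\item[(i)] If $\Lambda\subset\Lambda'$ then $\|f_\Lambda\|_*\le\|f_{\Lambda'}\|_*$. Every symmetry satisfies $\|f^\omega\|_*=\|f\|_*$.
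\item[(ii)] There is a constant $C_0$ such that, for all finite non-empty $\Lambda$,
\[
C_0^{-1}(\#\Lambda)^{1/p}\min_{Q\in\Lambda}|c_Q(f)|\le\|f_\Lambda\|_p\le C_0(\#\Lambda)^{1/p}\max_{Q\in\Lambda}|c_Q(f)|.
\]
\item[(iii)] If the cubes $Q\in\Lambda$ have pairwise disjoint subsets $Q^\circ\subset Q$ with $|Q^\circ|\ge|Q|/2$, then $\|f_\Lambda\|_p^p\le C\sum_{Q\in\Lambda}|c_Q(f)|^p$.
\end{enumerate}
\end{lemma}

The last lemma converts a direct and an inverse inequality into a statement about orders.

\begin{lemma}\label{lem:order}
Let $(a_n)_{n\ge0}$ and $(b_n)_{n\ge1}$ be non-negative and non-increasing. Suppose that for every $\beta>0$ there is a $C$ such that, for all large $n$,
\[
a_{Cn}\le C(b_n+n^{-\beta})\qquad\text{and}\qquad b_n\le C\max_{0\le k\le n}\Big(\frac{k+1}{n}\Big)^\beta a_k.
\]
Then $a_n$ and $b_n$ have the same order.
\end{lemma}

\section{Optimal Representation of Wavelet Forests using Deep ReLU Networks}\label{sec:direct}

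The direct theorem rests on the following construction, which takes the place of the sparse vector encoding in \cite[Theorem 4]{siegel}.

\begin{proposition}\label{prop:forest}
Let $n,b\ge1$ be integers and $\Lambda\in\cF_n$. Suppose that $h=h_\Lambda$ and $\|h\|_p\le1$. Then there is a $g\in\Upsilon^{W_0,L}$ with $L\le Cnb$ and $\|h-g\|_p\le C2^{-b}$. The width $W_0$ depends only on $d$ and the wavelet.
\end{proposition}

The idea is to cut the forest into $O(n)$ connected pieces. For each piece, a bounded number of real parameters record its position, its scale, and the total contribution of all coarser wavelets. One further parameter stores, in its digits, a tour of the piece. The network finds the piece which is relevant to $x$ and follows this tour.

\begin{proof}
\emph{Step 1: Quantization.} Let $\delta=2^{-b}n^{-2/p}$. Round every entry of every $c_Q(h)$ towards zero to a multiple of $\delta$, and call the resulting function $\tilde h$. By Lemma \ref{lem:wavelet}(ii),
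\begin{equation}\label{eq:quant}
\|h-\tilde h\|_p\le C\delta n^{2/p}=C2^{-b}.
\end{equation}

Let $v_1,\dots,v_D$ list the constant $1$ and the non-zero restrictions to $\Omega$ of the integer translates of the $d$-variate scaling function and mother wavelets. These are finitely many Lipschitz functions. By the two-scale relations, their span $V$ is invariant under the linear maps
\[
(Z_ev)(y)=v\big((y+e)/2\big),\qquad e\in\{0,1\}^d.
\]
For $Q=2^{-j}(\nu+\Omega)$ put $y_Q(x)=2^jx-\nu$, so that $x\in Q$ if and only if $y_Q(x)\in\Omega$.

Choose an integer $M\ge1$ such that the mother wavelets are supported in $[-M,M]^d$. The \emph{neighbors} of $Q$ are the cubes $Q+2^{-\ell(Q)}a$ modulo $1$, where $a\in\Z^d$ and $|a|_\infty\le M$. Let $\Lambda'$ be the set of neighbors of the elements of $\Lambda$. The parent of a neighbor of $Q$ is a neighbor of the parent of $Q$. Hence every root of $\Lambda'$ is a neighbor of a root of $\Lambda$, and $\Lambda'\in\cF_{Cn}$. Splitting each wavelet over the neighbors of its cube gives
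\begin{equation}\label{eq:local}
\tilde h(x)=\delta\sum_{Q\in\Lambda'}|Q|^{-1/p}\chi_Q(x)\sum_{i=1}^Dk_{Q,i}\,v_i(y_Q(x)),\qquad k_{Q,i}\in\Z.
\end{equation}
Each non-zero $\delta k_{Q,i}$ is one of the rounded coefficients, and each coefficient is used at most $D$ times.

Give $Q\in\Lambda'$ the weight $m_Q=1+\sum_i\log(1+|k_{Q,i}|)$. By Lemma \ref{lem:wavelet}(ii), the $j$-th largest of the numbers $|c_Q(h)|$ is at most $Cj^{-1/p}$. Therefore $\delta|k_{Q,i}|\le C$, $m_Q\le C(b+\log n)$, and
\begin{equation}\label{eq:weight}
\sum_{Q\in\Lambda'}m_Q\le C\sum_{j=1}^{n^2}\big(b+\log(n^2/j)\big)\le Cn^2b.
\end{equation}

\emph{Step 2: Cutting the forest.} The branch at $Q$ consists of $Q$ and those of its descendants which are joined to $Q$ within the current set of cubes. Start from $\Lambda'$. As long as some branch has weight at least $nb$, remove one such branch whose top cube has maximal level. The branches at the children of this cube have weight less than $nb$, so the removed branch has weight at most $Cnb$. By \eqref{eq:weight} there are at most $Cn$ removals. A removal creates no new root, and at the end the branch at each remaining root has weight less than $nb$. We have thus partitioned $\Lambda'$ into at most $Cn$ pieces $T_a$, each with a single root $Q_a$ and with weight at most $Cnb$.

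If $x$ lies in no $Q_a$, then $\tilde h(x)=0$. Otherwise let $Q_a$ be the smallest of these roots which contains $x$. Every $Q\in\Lambda'$ with $x\in Q\subset Q_a$ belongs to $T_a$. Indeed, the root of the piece containing $Q$ contains $x$, and hence contains $Q_a$. That piece contains every cube between $Q$ and its root, so it contains $Q_a$ and equals $T_a$. Furthermore, by the invariance of $V$, the terms of \eqref{eq:local} with $Q\supsetneq Q_a$ add up on $Q_a$ to $u_a\circ y_{Q_a}$ for a single $u_a\in V$.

\emph{Step 3: The tour of a piece.} We use the letters $\mathrm{Down}_e$ and $\mathrm{Up}_e$ for $e\in\{0,1\}^d$, $\mathrm{Digit}_j$ for $j\in\{-1,0,1\}$, $\mathrm{Add}_i$ for $i\le D$, and a blank. The word of a cube $Q\in T_a$ is defined recursively. First, for each $i$, write the binary digits of $|k_{Q,i}|$, most significant first and multiplied by the sign of $k_{Q,i}$, followed by $\mathrm{Add}_i$. Then, for each child $e$ of $Q$ in $T_a$, write $\mathrm{Down}_e$, the word of that child, and $\mathrm{Up}_e$.

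The word of $Q_a$ has length at most $N=Cnb$. Number the letters $0,\dots,B-1$, with the blank as $0$. Let $\theta_a\in[0,1)$ be the number whose expansion in base $B$ is this word followed by zeros.

\emph{Step 4: The program.} The registers are $x,y,z\in\R^d$, an element $v\in V$ stored by its coordinates, and scalars $\theta,s,t$. The first stage runs through the roots in order of decreasing size, and for each of them executes
\[
\text{if }x\in Q_a:\qquad y,z\leftarrow y_{Q_a}(x),\quad v\leftarrow u_a,\quad s\leftarrow\delta|Q_a|^{-1/p},\quad\theta\leftarrow\theta_a.
\]
This takes at most $Cn$ instructions and leaves the data of the smallest root containing $x$.

The second stage has $N$ rounds. Each round multiplies $\theta$ by $B$, performs the action of the letter $l$ with $l\le\theta<l+1$, and then subtracts $l$ from $\theta$. The blank does nothing, and the other actions are as follows.
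\[
\begin{array}{ll}
\mathrm{Down}_e:& y\leftarrow2y-e,\ s\leftarrow2^{d/p}s;\ \text{then, if }y\in\Omega,\ z\leftarrow y\text{ and }v\leftarrow Z_ev.\\
\mathrm{Up}_e:& y\leftarrow(y+e)/2,\ s\leftarrow2^{-d/p}s.\\
\mathrm{Digit}_j:& t\leftarrow2t+js.\\
\mathrm{Add}_i:& \text{if }y\in\Omega,\ v\leftarrow v+tv_i;\ \text{then, in any case, }t\leftarrow0.
\end{array}
\]
A round takes a bounded number of instructions. While the tour is at $Q$ we have $y=y_Q(x)$ and $s=\delta|Q|^{-1/p}$, so that $t=\delta|Q|^{-1/p}k_{Q,i}$ when $\mathrm{Add}_i$ is read. Let $Q^*$ be the smallest cube visited so far which contains $x$. By induction on the rounds, $z=y_{Q^*}(x)$, and on $Q^*$ the function $v\circ y_{Q^*}$ equals $u_a\circ y_{Q_a}$ plus those terms of \eqref{eq:local} which have been read and whose cubes contain $x$. By Step 2, at the end of this stage $v(z)=\tilde h(x)$. The maps $y_Q\circ y_{Q^*}^{-1}$ with $Q\supset Q^*$ do not increase distances, so this $v$ has Lipschitz constant at most $C\sum_{Q\in\Lambda'}|Q|^{-1/p}\chi_Q(x)$.

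The third stage has $b+2n$ rounds. In each round, with $e$ determined by $2z\in e+\Omega$, we set $v\leftarrow Z_ev$ and $z\leftarrow2z-e$. This again takes a bounded number of instructions. Finally we output $P(x)=v(0)$. This is the value of the function $v$ from the second stage at the point obtained by rounding the $z$ of that stage down to the grid $2^{-b-2n}\Z^d$. If $x$ lies in no root, then $v$ remains zero throughout. Hence
\[
\|\tilde h-P\|_p\le C2^{-b-2n}\Big\|\sum_{Q\in\Lambda'}|Q|^{-1/p}\chi_Q\Big\|_p\le Cn^22^{-b-2n}\le C2^{-b}.
\]
The program has at most $Cnb$ instructions, so \eqref{eq:quant} and Lemma \ref{lem:program} complete the proof.
\end{proof}

If $\Lambda$ is a tree then so is $\Lambda'$, and $\tilde h$ is determined by $n$, $b$ and the tour of all of $\Lambda'$. By \eqref{eq:weight}, at most $2^{Cn^2b}$ different functions $\tilde h$ arise from trees.

\begin{proof}[Proof of Theorem \ref{thm:direct}]
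Assume that $f\ne0$ and put $\mu=\max_{0\le k\le L}(k+1)^\beta F_k(f)$. Let $J\ge0$ satisfy $2^J\le L$. For $0\le j\le J$ choose $\Lambda_j\in\cF_{2^j}$ with $\|f-f_{\Lambda_j}\|_p\le2\mu2^{-j\beta}$, and let $\Lambda_{-1}=\emptyset$. The function $h_j=f_{\Lambda_j}-f_{\Lambda_{j-1}}$ has its coefficients in $\Lambda_j\cup\Lambda_{j-1}\in\cF_{2^{j+1}}$, and $\|h_j\|_p\le C\mu2^{-j\beta}$.

Divide $h_j$ by this bound and apply Proposition \ref{prop:forest} with $b_j=1+\lceil(\beta+1)(J-j)\rceil$. Rescaling and adding the resulting networks, we obtain a network $g$ of width $W_0+2d+2$ and depth at most $C\sum_{j\le J}2^jb_j\le C'2^J$, where $C'\ge1$. Its error satisfies
\[
\|f-g\|_p\le2\mu2^{-J\beta}+C\mu\sum_{j=0}^J2^{-j\beta}2^{-(\beta+1)(J-j)}\le C\mu2^{-J\beta}.
\]
Take the largest $J$ with $C'2^J\le L$, and add identity layers to reach depth $L$. If there is no such $J$, then $g=0$ suffices, since $\|f\|_p\le\mu$.
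\end{proof}

A network of width $W$ and depth $L$ has at most $CL$ parameters, so Theorem \ref{thm:direct} gives
\begin{equation}\label{eq:direct}
E_n(f)\le C\max_{0\le k\le n}\Big(\frac{k+1}{n}\Big)^\beta F_k(f).
\end{equation}
We can also run the preceding proof with trees $\Lambda_j$ of at most $4^j$ cubes, using one value of $\mu$ for all $f\in K$ and the rounded functions $\tilde h_j$ in place of networks. The number of possible sums is then at most $2^{C\sum_j4^jb_j}\le2^{C4^J}$. This gives, for every bounded $K\subset L_p(\Omega)$,
\begin{equation}\label{eq:entropy}
\epsilon_{n^2}(K)\le C\max_{0\le k\le n}\Big(\frac{k+1}{n}\Big)^\beta t_{k^2}(K).
\end{equation}

\section{Lower Bounds}\label{sec:lower}

We use only one property of networks. There is an absolute constant $A\ge1$ such that $\cH=\Upsilon_n$ satisfies
\begin{equation}\label{eq:growth}
\#\big\{(\mathbf 1[g(x_i)>t_i])_{i=1}^k:\ g\in\cH\big\}\le2^{An(n+\log k)}
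\end{equation}
for all $k\ge1$ and all points $(x_i,t_i)\in\Omega\times\R$. The argument is that of \cite{gj} and \cite[Theorem 6]{siegel}. Fix one of the $O(n^2)$ architectures, and let $P\le n$ be its number of parameters. It has at most $n$ hidden neurons. Once we specify which of them are active at $x_i$, their inputs and the number $g(x_i)-t_i$ are polynomials of degree at most $n$ in the parameters. The vector in \eqref{eq:growth} is thus determined by the signs of a list of $M=k(n+1)2^n$ polynomials. By Warren's theorem \cite{warren,gj}, $M\ge P$ polynomials of degree at most $n$ in $P$ variables have at most $(8enM/P)^P$ sign vectors in $\{-1,0,1\}^M$. This proves \eqref{eq:growth}.

The bound \eqref{eq:growth} also holds for $\cH=\Upsilon_n-h$ with any fixed function $h$, and for any set of at most $2^{n^2}$ functions. In the rest of this section, $\cH$ is an arbitrary set of everywhere defined functions in $L_p(\Omega)$ which satisfies \eqref{eq:growth}.

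For a finite set $S\subset\cD$, let $T(S)$ be the tree of all cubes which contain an element of $S$. The \emph{height} of $Q\in T(S)$ is
\[
\max\{\ell(Q')-\ell(Q):\ Q'\in S,\ Q'\subset Q\}.
\]
The cubes of height less than $n$ form the \emph{crown} of $T(S)$, and the others form its \emph{trunk}. All of our lower bounds follow from the next result.

\begin{proposition}\label{prop:key}
There is a constant $C_1$ with the following property. Let $f\in L_p(\Omega)$ and $\eta\ge2^{-n}\|f\|_p$, and suppose that a random symmetry satisfies
\[
\mathbb P\big(\dist_{L_p}(f^\omega,\cH)<\eta\big)\ge2^{-n^2}.
\]
Then there is a set $S$ with $\|f-f_S\|_*\le C_1\eta$ such that both $S$ and the crown of $T(S)$ have at most $C_1n^2$ elements.
\end{proposition}

We first draw the consequences. Call $S$ \emph{admissible} if it satisfies these two cardinality bounds, and let $R_n(f)$ be the infimum of $\|f-f_S\|_*$ over admissible $S$. Note that $R_n(f^\omega)=R_n(f)$. With probability at least $1-2^{-n^2}$ we have
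\begin{equation}\label{eq:main}
R_n(f)\le2C_1\max\big\{\dist_{L_p}(f^\omega,\cH),\,2^{-n}\|f\|_p\big\}.
\end{equation}
Otherwise Proposition \ref{prop:key} would apply with $\eta=R_n(f)/(2C_1)>0$ and give $R_n(f)\le R_n(f)/2$.

Every trunk cube contains $n$ crown cubes, of heights $n-1,\dots,0$. Thus, if $S$ is admissible,
\begin{equation}\label{eq:trunk}
\text{any family of pairwise disjoint trunk cubes has at most }C_1n\text{ members}.
\end{equation}
Applying this on each level, we get
\begin{equation}\label{eq:top}
\#\{Q\in T(S):\ \ell(Q)\le j\}\le C_1n(n+j+1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
H\"older's inequality gives $|c_Q(f)|\le C|Q|^{1/p-1/p_1}\|f\|_{p_1}$. Fix an integer $J$ with $Jd(1/p-1/p_1)\ge2$. If $S$ is admissible, then its elements of level greater than $Jn$ contribute at most $Cn^24^{-n}\|f\|_{p_1}$ to the norm of $f_S$. By \eqref{eq:top}, its other elements lie in a tree of at most $Cn^2$ cubes. Hence
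\begin{equation}\label{eq:tree}
t_{Cn^2}(f)\le C\big(R_n(f)+2^{-n}\|f\|_{p_1}\big).
\end{equation}
Together with \eqref{eq:main} for $\cH=\Upsilon_n-h$, this proves the first assertion. Now take $h=0$. By the Borel--Cantelli lemma, the inequality almost surely holds for all large $n$. Since $F_k(f^\omega)\le t_{k^2}(f^\omega)\le Ct_{k^2}(f)$, the second assertion follows from \eqref{eq:direct} and Lemma \ref{lem:order}.
\end{proof}

The proof of Proposition \ref{prop:key} uses the following substitute for an entropy bound, obtained by the sampling argument of Dudley \cite{dudley}. It shows that $2^{O(n^2)}$ classes suffice even when the number of functionals and the precision are exponential in $n$.

\begin{lemma}\label{lem:classes}
Let $\phi_1,\dots,\phi_k$ lie in the unit ball of $L_{p'}(\Omega)$, and let $0<\delta\le1$. Then $\{g\in\cH:\|g\|_p\le1\}$ can be partitioned into at most $2^{Cn(n+\log(k/\delta))}$ classes, on each of which every $\langle g,\phi_i\rangle$ varies by at most $\delta$.
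\end{lemma}

\begin{proof}
Put $w=\max\{1,|\phi_1|,\dots,|\phi_k|\}$ and $U=(8w/\delta)^{p'-1}$. Let $\bar g(x)$ be the truncation of $g(x)$ to $[-U(x),U(x)]$. Where $|g|>U$ we have $w<(\delta/8)|g|^{p-1}$. Therefore
\[
\int_\Omega|g-\bar g|\,w\le\delta/8\qquad\text{whenever }\|g\|_p\le1.
\]
Suppose that $g_1,\dots,g_M$ belong to the set in question, where $M\ge2$, and that any two of them differ by more than $\delta/2$ on some $\phi_i$. Then $\int|\bar g_a-\bar g_b|w>\delta/4$ for $a\ne b$.

Consider the probability measure on $\{(x,t):|t|<U(x)\}$ with density $w(x)/Z$, where
\[
Z=2\int_\Omega Uw\le2(k+1)(8/\delta)^{p'-1}.
\]
For $a\ne b$, the indicators $\mathbf 1[g_a(x)>t]$ and $\mathbf 1[g_b(x)>t]$ differ with probability greater than $\rho=\delta/(4Z)$. Draw $N=\lceil2\rho^{-1}\log M\rceil$ independent points. The probability that some pair agrees at all of them is at most $\binom M2e^{-\rho N}<1$. Thus \eqref{eq:growth} gives
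\[
\log M\le An(n+\log N)\le Cn\big(n+\log(k/\delta)\big)+An\log\log M.
\]
The last term is at most $\frac12\log M+An\log(2An)$, so that $\log M\le Cn(n+\log(k/\delta))$. Finally, take a maximal family with this separation property, and assign each $g$ to a member from which it differs by at most $\delta/2$ on all $\phi_i$.
\end{proof}

By rescaling, the lemma also applies when the norms of the $g$ and the $\phi_i$ are bounded by a constant. We will apply it twice. The random signs will force $f$ to be close to a sum of $O(n^2)$ terms. The random automorphism will then force the tree of the relevant terms to have a small crown.

\begin{proof}[Proof of Proposition \ref{prop:key}]
We may assume that $\|f\|_p=1$ and $2^{-n}\le\eta\le1$, since $S=\emptyset$ works when $\eta\ge\|f\|_p$. Let $\cA$ be the event in the hypothesis. For $\omega\in\cA$, let $g_\omega$ be the first element of a fixed $L_p$-dense sequence in $\cH$ with $\|f^\omega-g_\omega\|_p<\eta$. This choice is measurable, and $\|g_\omega\|_p\le C$.

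Let $m=\kappa n^2$, where the integer $\kappa\ge4$ will be chosen in Step 2. Until then, the constants do not depend on $\kappa$. Let $\Lambda$ consist of $2m$ cubes with the largest values of $|c_Q(f)|$, and let $\lambda$ be the smallest of these values. The first two steps show that
\begin{equation}\label{eq:sparse}
r:=\|f-f_\Lambda\|_p\le C\eta.
\end{equation}
For this purpose we may assume that $r>0$, and hence that $\lambda>0$.

\emph{Step 1: Spreading the error.} We claim that there are a function $\phi$ with $\|\phi\|_{p'}\le1$ and disjoint finite sets $B_1,\dots,B_m\subset\cD$ such that
\begin{equation}\label{eq:groups}
b_i:=\langle f,\phi_{B_i}\rangle\ge cr/m,\qquad i=1,\dots,m.
\end{equation}

Suppose first that $r\le2C_0\lambda(4m)^{1/p}$. Take $B_i=\{Q_i\}$ for distinct $Q_i\in\Lambda$. Let the $L_{p'}$-normalized coefficient vector of $\phi$ be $cm^{-1/p'}c_{Q_i}(f)/|c_{Q_i}(f)|$ at $Q_i$, and zero at all other cubes. By Lemma \ref{lem:wavelet}(ii) for the exponent $p'$, we have $\|\phi\|_{p'}\le1$ if $c$ is small. Moreover $b_i\ge c\lambda m^{1/p}/m$, which gives \eqref{eq:groups}.

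Suppose now that $r>2C_0\lambda(4m)^{1/p}$. Choose $\phi$ of norm one with $\langle f-f_\Lambda,\phi\rangle=r$. The numbers $a_Q=\langle f,\phi_{\{Q\}}\rangle$, $Q\notin\Lambda$, are absolutely summable with sum $r$. By Lemma \ref{lem:wavelet}(ii), any $4m$ or fewer of them add up to less than $r/2$. So fewer than $4m$ of them exceed $r/(8m)$, and these contribute less than $r/2$. The $a_Q$ which lie in $(0,r/(8m)]$ therefore add up to more than $r/2$. From these we can greedily form $m$ disjoint finite groups, each with sum between $r/(8m)$ and $r/(4m)$. This proves the claim.

\emph{Step 2: The signs.} For $\zeta\in\{\pm1\}^m$, let $\omega\zeta$ be obtained from $\omega$ by multiplying the signs on $B_i$ by $\zeta_i$. The map $\omega\mapsto\omega\zeta$ preserves probability. By averaging, there is an $\omega_0$ such that $\omega_0\zeta\in\cA$ for at least $2^{m-n^2}$ vectors $\zeta$. Put $\phi_i=(\phi_{B_i})^{\omega_0}$. Then $\langle f^{\omega_0\zeta},\phi_i\rangle=\zeta_ib_i$. Also $\|\sum_i\pm\phi_i\|_{p'}\le C$ for all choices of signs, and so
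\begin{equation}\label{eq:dual}
\sum_{i=1}^m|\langle u,\phi_i\rangle|\le C\|u\|_p\qquad\text{for all }u\in L_p(\Omega).
\end{equation}

Apply Lemma \ref{lem:classes} to the $\phi_i$ with precision $\eta/m$. Since $\eta\ge2^{-n}$, the number of classes is at most $2^{Cn(n+\log m)}\le2^{Cn^2(3+\log\kappa)}$. We fix $\kappa$ so large that this is at most $2^{m/4}$. Then one class contains $g_{\omega_0\zeta}$ for at least $2^{m/2}$ vectors $\zeta$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ elements, so two of these vectors, $\zeta$ and $\zeta'$, differ in more than $m/10$ places. Using \eqref{eq:groups}, and then \eqref{eq:dual} for the two approximation errors, we find
\[
\frac m{10}\cdot\frac{2cr}m\le\sum_{i=1}^m\big|\langle f^{\omega_0\zeta}-f^{\omega_0\zeta'},\phi_i\rangle\big|\le2C\eta+m\cdot\frac\eta m.
\]
This proves \eqref{eq:sparse}.

\emph{Step 3: The choice of $S$.} Let $\tau=\eta m^{-1/p}$. For $\omega=(\xi,\pi)\in\cA$ define
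\[
\Gamma_\omega=\{Q\in\cD:|c_Q(g_\omega)|\ge\tau\},\qquad S_\omega=\{Q\in\Lambda:|c_{\pi Q}(g_\omega)|\ge2\tau\}.
\]
By \eqref{eq:sparse}, the function $g_\omega-(f_\Lambda)^\omega$ has norm at most $C\eta$. Its coefficients outside $\pi\Lambda$ are those of $g_\omega$. The lower estimate in Lemma \ref{lem:wavelet}(ii) therefore gives
\begin{equation}\label{eq:gamma}
\#\Gamma_\omega\le2m+(C\eta/\tau)^p\le Cm.
\end{equation}
For $B=\pi(\Lambda\setminus S_\omega)$, the upper estimate gives
\[
\|(f^\omega)_B\|_p\le\|(f^\omega-g_\omega)_B\|_p+\|(g_\omega)_B\|_p\le C\eta+C\tau m^{1/p}\le C\eta.
\]
With \eqref{eq:sparse}, this shows that $\|f-f_{S_\omega}\|_*\le C\eta$ for every $\omega\in\cA$. Since $\Lambda$ has $2^{2m}$ subsets, there is an $S\subset\Lambda$ for which the event $\cA'=\{\omega\in\cA:S_\omega=S\}$ has probability at least $2^{-n^2-2m}$. It remains to bound the crown of $T(S)$.

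\emph{Step 4: The positions.} Let $Y$ be the set of crown cubes which have exactly one child in $T(S)$. The leaves of $T(S)$ belong to $S$, and there are no more cubes with several children than there are leaves. So the crown has at most $\#Y+4m$ elements.

By Fubini's theorem we can fix all signs, and all $\pi_Q$ with $Q\notin Y$, so that the conditional probability of $\cA'$ is at least $2^{-n^2-2m}$. From now on we consider only symmetries which agree with these choices. For $Q\in Y$ let $e_Q$ be the index of its child in $T(S)$. The restriction of $\pi$ to $T(S)$ is determined by the independent uniform variables $\pi_Q(e_Q)$, $Q\in Y$.

Conversely, these variables are determined by the unordered set $\pi S$. Indeed, this set determines $T(\pi S)=\pi T(S)$. We work downwards from $\Omega$. Once $\pi Q$ is known for some $Q\in Y$, we read off $\pi_Q(e_Q)$ as the index of the only child of $\pi Q$ in $T(\pi S)$. For $Q\notin Y$, the permutation $\pi_Q$ is already fixed. Consequently, $\pi S$ is uniformly distributed over $2^{d\#Y}$ different sets.

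Heights increase strictly on passing to the parent, so each element of $S$ has at most $n$ ancestors in $Y$. Its image under $\pi$ thus takes at most $2^{dn}$ values. All of the sets $\pi S$ therefore lie in one collection of at most $2m2^{dn}$ cubes. Apply Lemma \ref{lem:classes} to the coefficient functionals of these cubes, which are uniformly bounded in $L_{p'}$, with precision $2^{-d}\tau$. This gives at most $2^{Cn^2}$ classes.

If $\omega=(\xi,\pi)$ and $\omega'$ lie in $\cA'$, and $g_\omega$, $g_{\omega'}$ belong to the same class, then $|c_Q(g_{\omega'})|\ge2\tau-\tau$ for all $Q\in\pi S$. In other words, $\pi S\subset\Gamma_{\omega'}$. By \eqref{eq:gamma}, each class accounts for at most $2^{Cm}$ sets $\pi S$. Hence
\[
2^{-n^2-2m}\le2^{Cn^2}\,2^{Cm}\,2^{-d\#Y}.
\]
We conclude that $\#Y\le Cn^2$, which completes the proof.
\end{proof}

\section{Optimal Approximation of Random Functions and Symmetric Classes}\label{sec:classes}

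An admissible set need not lie in a forest from $\cF_{Cn}$, because many small clusters may be strung along one long branch of its trunk. Additional integrability rules this out by \eqref{eq:tree}. In the remaining cases we use shuffles to separate the clusters.

\begin{proof}[Proof of Theorem \ref{thm:random}]
If $\omega$ is a random symmetry independent of $f$, then $f^\omega$ has the same law as $f$. Recall that $R_n(f^\omega)=R_n(f)$ and $\|f^\omega\|_p\asymp\|f\|_p$. So \eqref{eq:main} and the Borel--Cantelli lemma show that, almost surely,
\[
R_n(f)\le C\big(E_n(f)+2^{-n}\|f\|_p\big)\qquad\text{for all large }n.
\]
By \eqref{eq:direct} and Lemma \ref{lem:order}, it suffices to prove for each integer $\beta\ge1$ that, almost surely,
\begin{equation}\label{eq:FR}
F_{Cn}(f)\le C\big(R_n(f)+n^{-\beta}\big)\qquad\text{for all large }n.
\end{equation}
When $f\in L_{p_1}$ this follows from \eqref{eq:tree}.

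Suppose that the law is invariant under shuffles, and let $\Lambda_n=\{Q:|c_Q(f)|>n^{-\beta-2}\}$. By Lemma \ref{lem:wavelet}(ii), $\#\Lambda_n\le C\|f\|_p^pn^{p(\beta+2)}$, which is at most $2^{n/4}$ for large $n$. Given the number of its elements on each level, $\Lambda_n$ is uniformly distributed. The conditional probability that some cube of level $n$ contains two of its elements is therefore at most $(\#\Lambda_n)^22^{-dn}$. This is at most $2^{-n/2}$ when $\#\Lambda_n\le2^{n/4}$. By the Borel--Cantelli lemma, almost surely for all large $n$, no cube of level $n$ contains two elements of $\Lambda_n$.

Take such an $n$ and an admissible $S$. By \eqref{eq:top}, the elements of $S$ of level at most $2n$ lie in a tree of at most $Cn^2$ cubes. The deeper elements of $S\cap\Lambda_n$ lie in distinct trunk cubes of level $n$, so by \eqref{eq:trunk} there are at most $C_1n$ of them. Adding them to the tree gives an element of $\cF_{Cn}$. Since $\|f_{S\setminus\Lambda_n}\|_p\le Cn^{-\beta}$, we obtain \eqref{eq:FR}.
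\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
By \eqref{eq:direct} and Lemma \ref{lem:order}, only the inequality needs proof. Assume that $K$ contains a non-zero function, and put $\eta=E_n(K)+2^{-n}\sup_{f\in K}\|f\|_p$. Since $K$ is symmetric, Proposition \ref{prop:key} gives each $f\in K$ an admissible set $S$ with $\|f-f_S\|_*\le C_1\eta$. Case (a) now follows from \eqref{eq:tree}.

In cases (b) and (c), fix $f$ and $S$, and choose an integer $J\le Cn$ with $2^{dJ}\ge C_1n^2$. Let $T_0$ be the set of cubes in $T(S)$ of level at most $J+n$. By \eqref{eq:top}, this is a tree of at most $Cn^2$ cubes. Let $B$ be the set of trunk cubes with at least two children in the trunk. The trunk is a tree and its leaves are disjoint, so \eqref{eq:trunk} gives $\#B\le C_1n$. We cover the rest of $S$ by clusters $D_i$ of two kinds.
\begin{enumerate}
\item The crown cubes of level greater than $J+n$ form a set which is closed under taking descendants in $T(S)$. Its roots are therefore pairwise disjoint. Each root, together with its descendants in $T(S)$, is a cluster.
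\item Each trunk cube $Q\in S\setminus(T_0\cup B)$ is a cluster by itself. Let $Q^\circ$ be $Q$ with its child in the trunk removed, if there is one. The sets $Q^\circ$ are pairwise disjoint, and $|Q^\circ|\ge|Q|/2$.
\end{enumerate}
Let $I$ be any set of clusters and $D_I$ their union. Using the disjointness of the roots for the first kind, and Lemma \ref{lem:wavelet}(iii) for the second, we get
\begin{equation}\label{eq:clusters}
\|f_{D_I}\|_*^p\le C\sum_{i\in I}\|f_{D_i}\|_*^p.
\end{equation}

Each cluster contains an element of $S$, so we can assign distinct cubes $P_i$ of level $J$ to the clusters. Translate $D_i$ so that its root becomes a dyadic subcube of $P_i$. This defines an injective level-preserving map on $D=\bigcup_iD_i$, which we extend to a shuffle $\rho$. We claim that there is an $h\in3K$ with
\[
c_{\rho Q}(h)=c_Q(f)\qquad\text{for all }Q\in D
\]
in case (c), and an $h\in K$ with this property in case (b).

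In case (b) we apply $\rho$ to $f$. In case (c) we let all other coefficients of $h$ vanish. Then $Gh$ is a sum of disjointly supported functions, one for each cluster. Those of the first kind add up to a function equimeasurable with a minorant of $Gf$. For the second kind, cut each cube $\rho Q$ into two halves and compare each half with $Q^\circ$. This writes their sum as the sum of two functions, each equimeasurable with a minorant of $Gf$. Thus $\|Gh\|_X\le3$, as claimed.

In either case there is an admissible $S'$ with $\|h-h_{S'}\|_*\le3C_1\eta$. If $S'$ meets $\rho D_i$, then $P_i$ is a trunk cube of $T(S')$. By \eqref{eq:trunk}, this happens for at most $C_1n$ clusters. Let $\Lambda$ be the union of these clusters with $T_0$ and $B$, so that $\Lambda\in\cF_{Cn}$, and let $I$ be the set of all other clusters. Since the $P_i$ are disjoint,
\[
\sum_{i\in I}\|f_{D_i}\|_*^p=\|h_{\rho D_I}\|_*^p\le\|h-h_{S'}\|_*^p\le C\eta^p.
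\]
We have $S\subset\Lambda\cup D_I$, so \eqref{eq:clusters} gives $\|f-f_\Lambda\|_*\le\|f-f_S\|_*+\|f_{D_I}\|_*\le C\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Apply \eqref{eq:main} and \eqref{eq:tree}, first with $\cH=\Upsilon_n$, and then with $\cH$ the set of centers of a cover of $K$ by $2^{n^2}$ balls. This gives
\[
t_{Cn^2}(K)\le C\min\{E_n(K),\epsilon_{n^2}(K)\}+C2^{-n}\sup_{f\in K}\|f\|_{p_1}.
\]
The opposite estimates required by Lemma \ref{lem:order} are \eqref{eq:direct} and \eqref{eq:entropy}.
\end{proof}

We finish with an example in which the number of roots and the number of nodes both matter. Let $1\le q<p$, $\gamma=1/q-1/p$, and
\[
K_a=\Big\{f:\ \sum_{Q\in\cD}(1+\ell(Q))^{aq}|c_Q(f)|^q\le1\Big\}.
\]
For a sufficiently smooth wavelet, $K_0$ is a ball of the periodic Besov space $B^{d\gamma}_q(L_q)$. This lies on the embedding boundary, which is excluded from \eqref{eq:siegel}. Taking $a>0$ adds logarithmic smoothness and makes the ball compact in $L_p$.

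\begin{proposition}\label{prop:example}
For $0\le a<\gamma$ we have $E_n(K_a)\asymp n^{-\gamma-a}$, while $\epsilon_{n^2}(K_a)\ge cn^{-2a}$.
\end{proposition}

\begin{proof}
Suppose that $\sum_Q|c_Q(f)|^q\le\mu^q$. Then deleting the $k\ge1$ largest coefficients leaves a function of norm at most $C\mu k^{-\gamma}$. To see this, apply Lemma \ref{lem:wavelet}(ii) to the coefficients of rank between $2^ik$ and $2^{i+1}k$, and sum over $i\ge0$. In particular $K_a$ is bounded in $L_p$, and by Theorem \ref{thm:classes}(b) it suffices to estimate $F_n(K_a)$.

Fix $a/\gamma<\theta<1$. For $i\ge0$ with $2^i\le n$, keep the $k_i=\lceil n(n/2^i)^\theta\rceil$ largest coefficients with $2^i\le1+\ell(Q)<2^{i+1}$, together with all of their ancestors. This gives a tree of at most $\sum_i2^{i+1}k_i\le Cn^2$ cubes. From the remaining levels keep the $n$ largest coefficients. The resulting set lies in $\cF_{Cn}$, and the error is at most
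\[
C\sum_{2^i\le n}2^{-ia}k_i^{-\gamma}+Cn^{-a}n^{-\gamma}\le Cn^{-\gamma-a}.
\]

For the lower bound, choose $4n$ distinct cubes $P_i$ of level $n+2$, and in each of them a cube $Q_i$ of level $2n+2$. Let $f\in K_a$ have coefficients of size $(2n+3)^{-a}(4n)^{-1/q}$ at the $Q_i$ and no others. If $\Lambda\in\cF_n$ contains $Q_i$, then it has either a root inside $P_i$ or more than $n$ elements inside $P_i$. So $\Lambda$ misses at least $2n$ of the $Q_i$, and $F_n(f)\ge cn^{-\gamma-a}$ by Lemma \ref{lem:wavelet}(ii).

Finally, multiples of single wavelets on level $m+1$ give more than $2^m$ elements of $K_a$ at mutual distances at least $cm^{-a}$. Hence $\epsilon_m(K_a)\ge cm^{-a}$.
\end{proof}

\appendix
\section{Proofs of the Elementary Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:program}]
Let $M>0$. Replace the indicator of $t\ge0$ by $\sigma(1-\sigma(-Mt))$, and treat a strict inequality as the negation of a non-strict one. The conjunction of indicators $\chi_1,\dots,\chi_k$ is $\chi=\sigma(\sum_i\chi_i-k+1)$. An instruction adds to each register a quantity $\chi t$, where $t$ is an affine function of the registers. Replace this product by
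\[
\sigma\big(t-M(1-\chi)\big)-\sigma\big(-t-M(1-\chi)\big).
\]
Values are carried forward using $t=\sigma(t)-\sigma(-t)$. In this way each instruction becomes a network of bounded depth, whose width depends only on $r$ and $d$.

For a fixed input $x$, all of these replacements are exact once $M$ is large enough. The resulting networks therefore converge pointwise to $P$ as $M\to\infty$. The function $P$ has finitely many affine pieces, so it is bounded. We truncate the networks to $[-\sup|P|,\sup|P|]$ with one more layer, and apply dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wavelet}]
The first claim in (i) is clear. For the second, restrict the square function in \eqref{eq:square} to levels at most $j$. It is then constant on each cube of level $j$, and a symmetry only permutes these values. Let $j\to\infty$ and use monotone convergence.

For (ii), note that the numbers $|Q|^{-1}$, where $Q$ contains a given point, are distinct powers of $2^d$. A finite sum of fixed positive powers of these numbers is comparable to its largest term. Hence, pointwise,
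\[
\Big(\sum_{Q\in\Lambda}|Q|^{-2/p}\chi_Q\Big)^{p/2}\asymp\sum_{Q\in\Lambda}|Q|^{-1}\chi_Q.
\]
The right side has integral $\#\Lambda$, and (ii) follows from \eqref{eq:square}.

For (iii), put $a_Q=|Q|^{-1/p}|c_Q(f)|$, and let $\mathcal M$ be the dyadic maximal operator, which is bounded on $L_{p'}$. If $\phi\ge0$ and $\|\phi\|_{p'}\le1$, then
\[
\int_\Omega\phi\sum_{Q\in\Lambda}a_Q\chi_Q\le2\sum_{Q\in\Lambda}a_Q\int_{Q^\circ}\mathcal M\phi\le C\Big\|\sum_{Q\in\Lambda}a_Q\chi_{Q^\circ}\Big\|_p\le C\Big(\sum_{Q\in\Lambda}|c_Q(f)|^p\Big)^{1/p}.
\]
Since $\sum_{Q\in\Lambda}a_Q\chi_Q$ dominates the square function of $f_\Lambda$, the claim follows by duality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}]
Given a rate $\varphi$, choose $\gamma\ge0$ such that $\varphi(k)\le C(n/k)^\gamma\varphi(n)$ for $1\le k\le n$. Take $\beta=\gamma+1$, so that $n^{-\beta}=o(\varphi(n))$. By the first inequality and monotonicity, $b_n\lesssim\varphi(n)$ implies $a_n\lesssim\varphi(n)$, and $a_n\gtrsim\varphi(n)$ implies $b_n\gtrsim\varphi(n)$.

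Suppose that $a_n\lesssim\varphi(n)$. Then the $k$-th term of the maximum in the second inequality is at most $C\varphi(n)(k+1)/n$, and so $b_n\lesssim\varphi(n)$. If in addition $b_n\gtrsim\varphi(n)$, this maximum must be attained at some $k$ with $k+1\ge cn$. Hence $a_{\lceil cn\rceil-1}\gtrsim\varphi(n)$ for large $n$. Since $a_n$ is non-increasing and $\varphi$ is a rate, it follows that $a_n\gtrsim\varphi(n)$.
\end{proof}

\end{document}
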